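\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\mi}{\mathsf{j}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\opt}{^{\mathrm{opt}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
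\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hv}{\hat{\mathbf{v}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator*{\mini}{minimize}

\begin{document}

\title{Logarithmic Approximation and Exactness Bounds for Conic State Estimation with Voltage and Paired Line Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
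\maketitle

\begin{abstract}
Weighted least squares (WLS) state estimation in an AC power network is a non-convex problem. This paper determines how much a conic relaxation loses against it, with no noise model and no limit on the voltage angles. We assume that the voltage magnitude is measured at each of the $N$ buses, that each line of a connected spanning subgraph carries two independent flow readings, and that all other meters involve only these lines. Our bounds contain a constant $\kappa$ that depends on admittances, bus degrees and meter accuracies, but not on $N$. Adding the $2\times2$ line minors to the lifted cost gives a semidefinite program with two properties. First, for every data vector, its value is within a factor $O(\kappa\ln N)$ of the WLS optimum, and randomized rounding attains this factor in expectation. Second, it returns the global WLS estimate exactly whenever that estimate has no zero voltage and stays optimal after its residual is multiplied by $\pm K$, for some $K>50\kappa\ln(3N\Delta)$. Here $\Delta$ is the spread of the voltage-scaled line weights. Thus the relaxation can miss such an estimate only within a logarithmic factor of data for which WLS itself is ambiguous. Both logarithms are necessary for this relaxation on square grids. The type of measurement matters: with known magnitudes and bus injections in place of line flows, the standard relaxation can fail although $K$ is of order $N^2$.
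\end{abstract}

\begin{IEEEkeywords}
Power system state estimation, convex relaxations, semidefinite programming, approximation algorithms, global optimality.
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\Phi_{\bz}$, $\Phi\opt$}]
\item[$\cN$, $N$] Set of buses and its size, $N\ge2$.
\item[$\cG'$, $\cL'$] Metered subgraph and its lines.
\item[$\bh$, $\cA$] Measurement map and its linear lifting.
\item[$\bz$, $\bm\eta$] Data and noise.
\item[$\hv$, $\br$] A WLS estimate and its residual.
\item[$f_{\bz}$, $f\opt$] WLS cost and its minimum.
\item[$\Phi_{\bz}$, $\Phi\opt$] Relaxed cost and its minimum.
\item[$D_{st}$, $\gamma_{st}$] Minor of line $(s,t)$ and its weight.
\item[$\kappa$, $\Delta$] Local conditioning and spread of the line weights.
\end{IEEEdescription}

\section{Introduction}

Grid operators infer the complex bus voltages from noisy readings of voltage magnitudes and powers. Security analysis and dispatch rely on the result, so it matters whether the computed state is really the one that fits the readings best.

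\subsection{Power System State Estimation}

The standard formulation of power system state estimation (PSSE) is a weighted least squares (WLS) problem \cite{Abur04}. Its cost is quartic in the voltages, and local search can stop at spurious points \cite{ZLB18}. Zhu and Giannakis introduced a semidefinite programming (SDP) relaxation \cite{ZG11}. For a robust variant, they asked for approximation bounds, or for meaningful conditions under which the relaxed and unrelaxed solutions coincide \cite{ZG12}.

Our starting point is the work of Zhang, Madani and Lavaei \cite{ZML}, who asked how line measurements reduce the computational difficulty. They add a designed linear term to the lifted cost. Under an angle condition, they recover the state from noiseless magnitudes and active flows on a spanning tree, and they bound the error caused by noise. General measurement sets are treated in \cite{MLB19}. The linear term alters the cost of rank-one matrices, so with noisy data these programs need not return the WLS estimate. Without the term, the lower bound supplied by the SDP is usually vacuous \cite{GZ24}.

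\subsection{Exactness of Conic Relaxations}

When the magnitudes are known and powers are read in active-reactive pairs, Guzel and Zhang \cite{GZ24} reduce PSSE to phase synchronization. They speculate that their method works as soon as the estimation problem can be solved at all. Guzel, McRae and Zhang \cite{GMZ26} prove that the associated certificate is exact below a noise level set by an observability margin. They describe this level as conservative and leave the location of the transition open. Theirs is the closest earlier result known to us.

For phase synchronization on the complete graph with Gaussian noise, exactness is studied in \cite{BBS17,ZB18}. For general quadratically constrained problems, exactness near noiseless data is studied in \cite{CAPT22}, and inner approximations of the set of data sharing one global minimizer are given in \cite{CRSW22}. To our knowledge, no earlier result bounds the approximation ratio of a relaxation of WLS state estimation for arbitrary data, or shows on general networks that its region of exactness is nearly the largest possible.

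\subsection{Contributions}

We assume noisy magnitudes at all buses and two independent flow readings on each line that enters any measurement. These lines must connect the network. The formal condition, Assumption~\ref{as:main}, defines a local constant $\kappa$. For one SDP we prove the following.

\begin{itemize}
\item \emph{All data.} The SDP approximates the WLS optimum within $1+8\kappa\ln(2\me N)$ (Theorem~\ref{th:approx}).
\item \emph{Exactness.} It recovers every WLS estimate with nonzero voltages that remains optimal when its residual is amplified, with either sign, by more than $50\kappa\ln(3N\Delta)$ (Theorem~\ref{th:exact}). Here $\Delta$ is the spread of the line weights. Up to a factor of this order, no relaxation of WLS has a unique rank-one solution on a larger ball of noise vectors (Corollary~\ref{co:amb}).
\item \emph{Sharpness.} For this SDP, both logarithms are needed on square grids (Theorem~\ref{th:grid}).
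\item \emph{Line versus bus measurements.} With known magnitudes, logarithmic amplification suffices for the relaxation of \cite{GZ24} under paired line flows. Under bus injections, amplification of order $N^2$ may not suffice (Corollary~\ref{co:sync} and Theorem~\ref{th:bus}). This settles one precise form of the speculation in \cite{GZ24}.
\end{itemize}

As an illustration, take a square grid with identical lines, paired flows and nominal voltages. The condition of \cite[Thm.~9]{GMZ26} allows errors of order $N^{-3/2}$ per meter. Corollary~\ref{co:loops} allows arbitrary errors of order $N^{-1/2}/\ln N$, and it certifies the magnitudes as well as the angles.

The main tool is Lemma~\ref{le:torus}. A Hermitian form that annihilates constants, and is dominated by a graph Laplacian on unit-modulus vectors, is dominated by it on all vectors up to a logarithmic factor.

Several ingredients are borrowed. Adding quadratic forms that vanish on the feasible set is classical \cite{HR70}, and $2\times2$ minors are used for optimal power flow in \cite{KDS18}. The rounding is that of \cite{GW04,SZY07}. The idea that stable instances are easy is due to Bilu and Linial \cite{BL12}, and rounding is used to prove exactness on such instances in \cite{MMV14}. Those papers perturb the weights of a discrete problem, whereas we scale a residual. Theorem~\ref{th:grid} uses the vortex ball construction of \cite{Sa98,Je99}, in the manner of \cite{JS02}.

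\subsection{Notations}

We write $\mi$ for the imaginary unit, $\bar a$ for the conjugate of $a$, and $\sgn a=a/|a|$. The conjugate transpose is $(\cdot)^*$, the Euclidean norm is $\|\cdot\|$, and $\one$ is the all-ones vector. $\mathbb H^N$ is the space of Hermitian matrices, and $\mathbb T^N$ is the set of complex vectors with entries of modulus one. A sum over $\cL'$ contains each line $(s,t)$ once.

\section{Preliminaries}

\subsection{System Modeling}

The state is $\bv\in\mathbb C^N$. The complex power entering line $(s,t)$ at bus $s$ is
\begin{equation}\label{eq:flow}
\bar y_{st}\,(a_{st}|v_s|^2-v_s\bar v_t),
\end{equation}
where $y_{st}\ne0$ is the transfer admittance, and $a_{st}=1$ for a line without shunt or transformer. An injection is the sum of the flows at a bus and a shunt term.

After division by its nominal standard deviation, each reading has the form $h_j(\bv)=\bv^*\bM_j\bv$ with $\bM_j\in\mathbb H^N$. Put $\cA(\bX)_j=\Tr(\bM_j\bX)$, so that $\bh(\bv)=\cA(\bv\bv^*)$. For an arbitrary data vector $\bz$, the WLS problem is
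\begin{equation}\label{eq:wls}
\mini_{\bv\in\mathbb C^N}\quad f_{\bz}(\bv):=\|\bh(\bv)-\bz\|^2 .
\end{equation}
A \emph{WLS estimate} is a global minimizer $\hv$. Its \emph{residual} is $\br=\bz-\bh(\hv)$.

\subsection{Convex Relaxation of the Least Squares Problem}

Let $\cG'=(\cN,\cL')$ be a connected spanning subgraph of the network, and let
\[
D_{st}(\bX):=X_{ss}X_{tt}-|X_{st}|^2 .
\]
For weights $\gamma_{st}>0$, consider
\begin{equation}\label{eq:sdp}
\mini_{\bX\succeq\zero}\ \Phi_{\bz}(\bX):=\|\cA(\bX)-\bz\|^2+\sum_{\cL'}\gamma_{st}D_{st}(\bX).
\end{equation}
The minors are nonnegative on the feasible set and vanish at rank one. Hence $\Phi_{\bz}(\bv\bv^*)=f_{\bz}(\bv)$ and $0\le\Phi\opt\le f\opt$. The minors are not convex, but line measurements give the first term enough curvature to absorb them.

\begin{assumption}\label{as:main}
Every $|v_k|^2$ is among the measurements. For all $\bZ\in\mathbb H^N$,
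\begin{equation}\label{eq:convex}
\|\cA(\bZ)\|^2+\sum_{\cL'}\gamma_{st}D_{st}(\bZ)\ge0 .
\end{equation}
For all $\bZ\in\mathbb H^N$ with zero diagonal,
\begin{equation}\label{eq:kappa}
\|\cA(\bZ)\|^2\le\kappa\sum_{\cL'}\gamma_{st}|Z_{st}|^2 .
\end{equation}
\end{assumption}

Condition \eqref{eq:convex} says that $\Phi_{\bz}$ is a convex quadratic. Problem \eqref{eq:sdp} is therefore an SDP with one second-order cone constraint. Its cost involves only the diagonal and the lines of $\cG'$, so the tree decomposition used in \cite{ZML} applies to it. The weights can be chosen line by line, without looking at the data.

\begin{lemma}\label{le:weights}
Let $|v_k|^2$ be measured with standard deviation $\sigma_k$, and let $d_k$ be the degree of bus $k$ in $\cG'$. Let the real and imaginary parts of \eqref{eq:flow} be measured with standard deviation $\sigma_{st}$ on every line of $\cG'$. Suppose that each meter $j$ involves $n_j$ lines, all in $\cL'$. Then Assumption~\ref{as:main} holds with
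\begin{align*}
\gamma_{st}^{-1}&=\frac{\sigma_{st}^2}{|y_{st}|^2}+\Big(|a_{st}|^2+\frac12\Big)\max\{d_s\sigma_s^2,d_t\sigma_t^2\},\\
\kappa&=\max_{\cL'}\ 4\gamma_{st}^{-1}\sum_j n_j|(\bM_j)_{st}|^2 .
\end{align*}
If there are no meters besides those listed, one may take $\kappa=\max_{\cL'}|y_{st}|^2/(\sigma_{st}^2\gamma_{st})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:weights}.
\end{proof}

\begin{remark}
Any two readings on a line will do if, together with the squared magnitudes, they determine $v_s\bar v_t$ linearly. An example is the pair of active flows at the two ends of a line with nonzero resistance and reactance, which is used in the first experiments of \cite{ZML}. The constant $\kappa$ does not involve the size, diameter or spectral gap of the network. It can be large when admittances are large or voltage meters are poor.
\end{remark}

\section{Approximation for Arbitrary Data}

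A feasible $\bX$ is rounded to a state $\tv$ in two steps.
\begin{itemize}
\item[i)] Draw a circular complex Gaussian vector $\bm\xi$ with covariance $\bX$. Repeat until $|\xi_k|^2\ge X_{kk}/(2N)$ for all $k$.
\item[ii)] Set $\tilde v_k=\sqrt{X_{kk}}\,\sgn\xi_k$, with $\tilde v_k=0$ if $X_{kk}=0$.
\end{itemize}

\begin{theorem}\label{th:approx}
Under Assumption~\ref{as:main}, each draw is accepted with probability at least $1/2$. For every $\bz$ and every $\bX\succeq\zero$,
\[
\E f_{\bz}(\tv)\le\big(1+8\kappa\ln(2\me N)\big)\,\Phi_{\bz}(\bX).
\]
In particular,
\[
\Phi\opt\le f\opt\le\big(1+8\kappa\ln(2\me N)\big)\,\Phi\opt .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:approx}.
\end{proof}

The data may contain gross errors and need not be close to the readings of any state. Since $\bX$ only has to be feasible, an approximate solution of \eqref{eq:sdp} can be used.

\section{Exact Recovery of Stable Estimates}

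If $\hv$ is a WLS estimate, it is a stationary point for every data vector on the line $\bh(\hv)+t\br$, $t\in\mathbb R$. We measure how long it remains the best state on that line.

\begin{definition}[Stability]\label{de:stable}
A WLS estimate $\hv$ with residual $\br$ is $K$-stable if it is a WLS estimate for the data $\bh(\hv)+t\br$ whenever $|t|\le K$.
\end{definition}

Expanding the square shows that this is equivalent to
\begin{equation}\label{eq:stable}
2K\big|\br^\top(\bh(\bw)-\bh(\hv))\big|\le\|\bh(\bw)-\bh(\hv)\|^2
\end{equation}
for all $\bw\in\mathbb C^N$. Stability compares $\hv$ with physical states only. Exactness of \eqref{eq:sdp} requires a comparison with matrices of every rank. The next lemma passes from the first comparison to the second.

\begin{lemma}\label{le:torus}
Give the lines of a connected graph on $N\ge2$ vertices weights $c_{st}>0$, and put
\[
\cE(\bu)=\sum_{\cL'}c_{st}|u_s-u_t|^2,\qquad \Delta=\frac{\max c_{st}}{\min c_{st}} .
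\]
Let $\bS\in\mathbb H^N$ satisfy $\bS\one=\zero$ and $|\bx^*\bS\bx|\le\cE(\bx)$ for all $\bx\in\mathbb T^N$. Then
\[
|\bu^*\bS\bu|\le50\ln(3N\Delta)\,\cE(\bu)\qquad\text{for all }\bu\in\mathbb C^N .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:torus}.
\end{proof}

Small angle changes control the real part of $\bS$. The imaginary part is a circulation, which small angle changes do not detect to second order. The proof detects it with the phases of $u_k-p$ for a random point $p\in\mathbb C$. These phases wind around the loops that enclose $p$.

For a state $\hv$ with no zero entry, set
\begin{equation}\label{eq:K0}
c_{st}=\gamma_{st}|\hat v_s|^2|\hat v_t|^2,\qquad K_0=50\kappa\ln(3N\Delta),
\end{equation}
with $\Delta$ as in Lemma~\ref{le:torus}.

\begin{theorem}\label{th:exact}
Let Assumption~\ref{as:main} hold, and let $\hv$ be a WLS estimate with no zero entry. If $\hv$ is $K$-stable for some $K>K_0$, then $\hv\hv^*$ is the unique solution of \eqref{eq:sdp}.
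\end{theorem}
\begin{proof}
See Appendix~\ref{ap:exact}.
\end{proof}

Stability does not have to be checked in advance. Any rank-one solution of \eqref{eq:sdp} certifies that its factor solves \eqref{eq:wls}.

\begin{remark}
The gradient of $D_{st}$ at $\hv\hv^*$ is a positive semidefinite $2\times2$ block with null vector $(\hat v_s,\hat v_t)$. The dual certificate of \cite{ZML} is assembled from blocks of this form. The minors therefore act like the designed linear term of that paper, except that they center themselves at the unknown estimate.
\end{remark}

\subsection{Near-Optimality of the Recovery Region}

Call a data vector \emph{ambiguous} if it has two WLS estimates with different values of $\bh$. Let $\cZ$ be the closure of the set of ambiguous vectors. At ambiguous data, no relaxation whose cost equals $f_{\bz}$ on rank-one matrices can have a unique solution of rank one. For a true state $\bv$, the distance
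\[
\tau(\bv):=\operatorname{dist}(\bh(\bv),\cZ)
\]
therefore bounds the noise radius of every such relaxation.

\begin{corollary}\label{co:amb}
Let Assumption~\ref{as:main} hold, and let $\hv$ be a WLS estimate with no zero entry. Then $\hv\hv^*$ is the unique solution of \eqref{eq:sdp} unless the segment $\{\bh(\hv)+t\br:|t|\le K_0\}$ meets $\cZ$. In particular, it is the unique solution if $\bz=\bh(\bv)+\bm\eta$ and
\[
\|\bm\eta\|<\frac{\tau(\bv)}{K_0+2}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:cor}.
\end{proof}

The radius can also be bounded through the loops of the network. Say that $\cG'$ has \emph{loop length} at most $g\ge1$ if every oriented cycle is an integer combination of oriented cycles with at most $g$ lines. For a planar graph, the length of the longest bounded face will do. Write
\[
\|\bZ\|_{\cG'}^2=\sum_{\cL'}\big(|Z_{st}|^2+Z_{ss}^2+Z_{tt}^2\big).
\]
In the setting of Lemma~\ref{le:weights}, there are positive constants, depending only on local data, such that
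\begin{equation}\label{eq:m12}
m_1\|\bZ\|_{\cG'}\le\|\cA(\bZ)\|\le m_2\|\bZ\|_{\cG'}\quad\text{for all }\bZ\in\mathbb H^N .
\end{equation}

\begin{corollary}\label{co:loops}
Suppose that all magnitudes are measured, \eqref{eq:m12} holds, and $\cG'$ has loop length at most $g$. Take $\gamma_{st}=m_1^2$. Let $\bz=\bh(\bv)+\bm\eta$, where $0.6\le|v_k|\le1.9$ for all $k$ and
\[
\|\bm\eta\|<\frac{m_1^4}{800\,m_2^3\sqrt g\,\ln(768N)} .
\]
Then \eqref{eq:sdp} has a unique solution, and it is $\hv\hv^*$ for a WLS estimate $\hv$.
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:cor}.
\end{proof}

\subsection{Known Voltage Magnitudes}

Suppose that the magnitudes are known, and that powers are read in active-reactive pairs with equal weight within each pair. WLS estimates and stability are then defined over states with the known magnitudes. On these states the cost is an affine function of $\bv\bv^*$ \cite{GZ24}. Minimizing that function over $\bX\succeq\zero$ with the known diagonal is the \emph{phase synchronization relaxation}. Its dual gives the certificate of \cite{GZ24,GMZ26}.

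\begin{corollary}\label{co:sync}
Let the magnitudes be known and positive, and let the measurements be the complex flows \eqref{eq:flow} on the lines of $\cG'$. Then Theorems~\ref{th:approx} and~\ref{th:exact} hold for the phase synchronization relaxation, with $\gamma_{st}=|y_{st}|^2/\sigma_{st}^2$ and $\kappa=1$.
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:cor}.
\end{proof}

\section{Limits of the Relaxation}

\subsection{Square-Grid Example}

Take the grid with buses $\{0,\ldots,n\}^2$, so that $N=(n+1)^2$. Its lines have $|y_{st}|=1$ and $a_{st}=1$. All magnitudes and one complex flow per line are measured with unit weights. Assumption~\ref{as:main} holds with $\gamma_{st}=1/7$ and $\kappa=7$.

\begin{theorem}\label{th:grid}
There is an absolute constant $c>0$ with the following property for all large $n$. For each $\lambda\in[1,c\ln N]$, there are data on this grid such that
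\begin{itemize}
\item[i)] the flat profile $\one$ is a $(c\ln N/\lambda)$-stable WLS estimate, and $f\opt>0$;
\item[ii)] $f\opt\ge c\lambda\,\Phi\opt$ for all positive weights satisfying \eqref{eq:convex}.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:grid}.
\end{proof}

With $\lambda=c\ln N$, the ratio $f\opt/\Phi\opt$ is at least of order $\ln N$. With $\lambda=2/c$, the relaxation is inexact although the stability is of order $\ln N$. The dependence on $N$ in Theorems~\ref{th:approx} and~\ref{th:exact} is thus sharp for \eqref{eq:sdp}, even on planar networks of degree four.

\subsection{Effect of Nodal Measurements}

Corollary~\ref{co:sync} fails by a polynomial factor when injections replace line flows.

\begin{theorem}\label{th:bus}
Fix $y_1,y_2$ with positive real parts and $y_1/y_2\notin\mathbb R$. Take a path of $N$ buses without shunts, whose line admittances alternate between $y_1$ and $y_2$. Let all magnitudes be known to equal one, and let all complex injections be measured with unit weights. There is $c=c(y_1,y_2)>0$ such that, for all large $N$, some data vector has a $cN^2$-stable WLS estimate while the value of the phase synchronization relaxation is strictly below $f\opt$.
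\end{theorem}
\begin{proof}
See Appendix~\ref{ap:bus}.
\end{proof}

\subsection{Effect of Unpaired Flow Measurements}

Without an angle condition, the second reading on each line cannot be dropped. The next statement is a variant of the hardness of embedding a graph on a line \cite{Saxe79}.

\begin{proposition}\label{pr:np}
Consider lossless rings with all magnitudes and one flow per line measured, the flows being all active or all reactive. It is NP-hard to decide whether $f\opt=0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $f\opt$ within any factor on these instances.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:np}.
\end{proof}

This agrees with \cite{ZML}, whose angle condition selects one of the two phase differences allowed by an active flow. We do not claim an analogue of Theorem~\ref{th:exact} for one flow per line with angle limits.

\section{Conclusions}

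With magnitudes at all buses and paired flows on the metered lines, one SDP matches WLS state estimation up to a logarithmic factor and a local constant. This holds for the optimal value on all data, and for the range of residuals over which an estimate with nonzero voltages is recovered exactly. The logarithm cannot be removed for this SDP, and the corresponding exactness statement for bus injections is false. Our lower bounds on the logarithm do not cover other algorithms. The numerical constants have not been optimized, and no simulations are reported.

\appendix

\subsection{Proof of Lemma~\ref{le:weights}}\label{ap:weights}

For a line $(s,t)$, put $w=|y_{st}|^2/\sigma_{st}^2$, $\nu^{-1}=\max\{d_s\sigma_s^2,d_t\sigma_t^2\}$ and
\[
q_{st}=w|Z_{st}-a_{st}Z_{ss}|^2+\nu(Z_{ss}^2+Z_{tt}^2).
\]
Then $\sum_{\cL'}q_{st}\le\|\cA(\bZ)\|^2$. By the Cauchy--Schwarz inequality,
\[
|Z_{st}|^2\le\Big(\frac1w+\frac{|a_{st}|^2}{\nu}\Big)q_{st},\qquad |Z_{ss}Z_{tt}|\le\frac{q_{st}}{2\nu}.
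\]
Hence $-\gamma_{st}D_{st}(\bZ)\le q_{st}$, which gives \eqref{eq:convex}. If $\bZ$ has zero diagonal, then
\[
\Tr(\bM_j\bZ)^2\le4n_j\sum_{\cL'}|(\bM_j)_{st}|^2|Z_{st}|^2 .
\]
Summing over $j$ gives \eqref{eq:kappa}. Without further meters, $\|\cA(\bZ)\|^2=\sum_{\cL'}|y_{st}Z_{st}|^2/\sigma_{st}^2$ for such $\bZ$, which gives the last claim.

\subsection{Proof of Theorem~\ref{th:approx}}\label{ap:approx}

The following estimate is used here and in the next proof.

\begin{lemma}\label{le:gauss}
Let $a,b$ be jointly circular complex Gaussian, with $\E|a|^2=1$ and $\E|b|^2>0$. For $0<\theta\le1$, we have $\mathbb P(|a|^2<\theta)\le\theta$ and
\[
\E\big[|\sgn a-\sgn b|^2\,1_{\{|a|^2\ge\theta\}}\big]\le4\ln(\me/\theta)\,\E|a-b|^2 .
\]
If $\E[a\bar b]\ne0$, then $\E[\sgn a\,\overline{\sgn b}]$ is a real multiple of $\E[a\bar b]$.
\end{lemma}
\begin{proof}
The variable $|a|^2$ is exponential with mean one. This gives the first claim, and also
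\[
\E\big[|a|^{-2}1_{\{|a|^2\ge\theta\}}\big]=\int_\theta^\infty\frac{\me^{-x}}{x}\,dx\le\ln(\me/\theta).
\]
Write $b-a=\mu a+b'$, where $b'$ is centered and independent of $a$. Then $\E|a-b|^2=|\mu|^2+\E|b'|^2$. Since $|\sgn a-\sgn b|\le2|a-b|/|a|$, the expectation in the statement is at most $4|\mu|^2+4\ln(\me/\theta)\E|b'|^2$. This proves the second claim. For the third, multiply $b$ by a unit scalar that makes $\E[a\bar b]$ real. The law of $(a,b)$ is then invariant under conjugation, so $\E[\sgn a\,\overline{\sgn b}]$ is real.
\end{proof}

Take $\theta=1/(2N)$ and $\ell=\ln(2\me N)$. By a union bound, a draw is accepted with probability at least $1/2$. We claim that
\begin{equation}\label{eq:edge}
\E|\tilde v_s\bar{\tilde v}_t-X_{st}|^2\le8\ell\,D_{st}(\bX).
\end{equation}
Both sides vanish if $X_{ss}X_{tt}=0$. Otherwise, scale $\xi_s,\xi_t$ to unit variance and rotate the second. This gives $a,b$ with $\E[a\bar b]=\varrho:=|X_{st}|/\sqrt{X_{ss}X_{tt}}$ and $\E|a-b|^2=2(1-\varrho)$. We have
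\[
|\sgn a\,\overline{\sgn b}-\varrho|^2=(1-\varrho)^2+\varrho\,|\sgn a-\sgn b|^2 .
\]
By Lemma~\ref{le:gauss}, the expectation of this quantity given acceptance is at most
\[
(1-\varrho)^2+16\ell\varrho(1-\varrho)\le8\ell(1-\varrho^2).
\]
Multiplying by $X_{ss}X_{tt}$ gives \eqref{eq:edge}.

Let $P=\sum_{\cL'}\gamma_{st}D_{st}(\bX)$. The matrix $\tv\tv^*-\bX$ has zero diagonal, so \eqref{eq:kappa} and \eqref{eq:edge} give $\E\|\cA(\tv\tv^*-\bX)\|^2\le8\kappa\ell P$. The triangle and Cauchy--Schwarz inequalities now yield
\begin{align*}
\sqrt{\E f_{\bz}(\tv)}&\le\|\cA(\bX)-\bz\|+\sqrt{8\kappa\ell P}\\
&\le\sqrt{(1+8\kappa\ell)\,\Phi_{\bz}(\bX)} .
\end{align*}

\subsection{Proof of Lemma~\ref{le:torus}}\label{ap:torus}

Scale $\bS$ and the weights together so that $\min c_{st}=1$. The total weight is then $W\le N^2\Delta/2$. Write $\bS=\bR+\mi\bJ$ with $\bR,\bJ$ real, so that $\bR\one=\bJ\one=\zero$. Put
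\[
Q(\bu)=\bu^*(\mi\bJ)\bu=\sum_{s,t=1}^N J_{st}\im(u_s\bar u_t).
\]
Applying the hypothesis to $\bx$ and to $\bar\bx$ gives
\begin{equation}\label{eq:split}
|\bx^*\bR\bx|\le\cE(\bx),\quad|Q(\bx)|\le\cE(\bx)\qquad(\bx\in\mathbb T^N).
\end{equation}

\emph{Real part.} For real $\ba$, take $x_k=\me^{\mi\epsilon a_k}$ in \eqref{eq:split}, divide by $\epsilon^2$ and let $\epsilon\to0$. Since $\bR\one=\zero$, the limit is $|\ba^\top\bR\ba|\le\cE(\ba)$. Applying this to $\re\bu$ and $\im\bu$ gives $|\bu^*\bR\bu|\le\cE(\bu)$.

\emph{Size of the entries.} If $\bx$ is uniform on $\mathbb T^N$ and $s\ne t$, then $S_{st}=\E[(\bx^*\bS\bx)\,x_s\bar x_t]$. Hence
\begin{equation}\label{eq:entries}
|J_{st}|\le\E\,\cE(\bx)=2W .
\end{equation}

\emph{Imaginary part.} Both $Q$ and $\cE$ are quadratic and are unchanged by adding a constant vector. We may therefore assume $u_1=0$ and $\max_k|u_k|=1$. Summing along a path gives $\cE(\bu)\ge1/N$. Set
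\[
\nu=\frac1{21N^5\Delta},\qquad\ell=\ln(\me/\nu^2).
\]
Let $\zeta_0,\zeta_1$ be independent standard complex Gaussian variables, and define
\[
\xi_k=\zeta_0+\sqrt\nu\,u_k\zeta_1,\qquad x_k=\sgn\xi_k .
\]
Then $\E[\xi_s\bar\xi_t]=1+\nu u_s\bar u_t$. Divide $\xi_s$ and $\xi_t$ by $(\E|\xi_s|^2)^{1/2}\ge1$, and apply Lemma~\ref{le:gauss} with $\theta=\nu^2$. For all $s,t$, this gives
\begin{equation}\label{eq:dist}
\E|x_s-x_t|^2\le4\nu\ell|u_s-u_t|^2+4\nu^2\le18\nu\ell .
\end{equation}
The same lemma gives real numbers $\beta_{st}$ with
\[
\E[x_s\bar x_t]=\beta_{st}(1+\nu u_s\bar u_t).
\]
The real part of the left side is $1-\frac12\E|x_s-x_t|^2$. Therefore
\[
|\beta_{st}-1|\le\frac{9\nu\ell+\nu}{1-\nu}\le20\nu\ell .
\]
Comparing imaginary parts, we obtain
\begin{equation}\label{eq:area}
\big|\E\im(x_s\bar x_t)-\nu\im(u_s\bar u_t)\big|\le20\nu^2\ell .
\end{equation}
Combining \eqref{eq:split}--\eqref{eq:area} gives
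\begin{align*}
\nu|Q(\bu)|&\le\E\,\cE(\bx)+40\nu^2\ell N^2W\\
&\le4\nu\ell\,\cE(\bu)+41\nu^2\ell N^2W .
\end{align*}
By the choice of $\nu$, we have $41\nu N^2W\le1/N\le\cE(\bu)$. Thus $|Q(\bu)|\le5\ell\,\cE(\bu)$. Adding the two parts gives the constant
\[
1+5\ell=6+10\ln(21N^5\Delta)\le50\ln(3N\Delta).
\]

\subsection{Proof of Theorem~\ref{th:exact}}\label{ap:exact}

Let $\bG=\sum_jr_j\bM_j$ and $\bV=\diag(\hv)$. Stationarity of $f_{\bz}$ at $\hv$ means $\bG\hv=\zero$. Hence $\br^\top(\bh(\bw)-\bh(\hv))=\bw^*\bG\bw$ for every $\bw$.

Take $\bw=\bV\bx$ with $\bx\in\mathbb T^N$. The matrix $\bw\bw^*-\hv\hv^*$ has zero diagonal, and its $(s,t)$ entry has modulus $|\hat v_s||\hat v_t||x_s-x_t|$. With the weights \eqref{eq:K0}, conditions \eqref{eq:stable} and \eqref{eq:kappa} give
\[
2K|\bx^*\bV^*\bG\bV\bx|\le\kappa\,\cE(\bx).
\]
Lemma~\ref{le:torus} applies to $\bS=(2K/\kappa)\bV^*\bG\bV$ and yields
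\begin{equation}\label{eq:Gbound}
2|\bu^*\bV^*\bG\bV\bu|\le\frac{K_0}{K}\,\cE(\bu)\qquad(\bu\in\mathbb C^N).
\end{equation}

The gradient of $\Phi_{\bz}$ at $\hv\hv^*$ is $\bH=\bM_0-2\bG$, where $\bM_0$ is the gradient of the weighted minors. Direct differentiation gives
\[
\bw^*\bM_0\bw=\sum_{\cL'}\gamma_{st}|\hat v_tw_s-\hat v_sw_t|^2 ,
\]
which equals $\cE(\bu)$ for $\bw=\bV\bu$. The matrix $\bV$ is invertible, $\cG'$ is connected and $K>K_0$. So \eqref{eq:Gbound} shows that
\begin{equation}\label{eq:cert}
\bH\succeq\zero,\qquad\operatorname{null}(\bH)=\mathbb C\hv .
\end{equation}
By convexity, every $\bX\succeq\zero$ satisfies
\[
\Phi_{\bz}(\bX)\ge\Phi_{\bz}(\hv\hv^*)+\Tr(\bH\bX)\ge\Phi_{\bz}(\hv\hv^*).
\]
Equality forces $\bX=\alpha\hv\hv^*$ with $\alpha\ge0$. On this ray the cost is $\|\alpha\bh(\hv)-\bz\|^2$. It is strictly convex in $\alpha$, because the magnitudes are measured and so $\bh(\hv)\ne\zero$. Hence $\alpha=1$.

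\subsection{Proofs of Corollaries~\ref{co:amb}--\ref{co:sync}}\label{ap:cor}

\emph{Corollary~\ref{co:amb}.} We use the following result of Federer \cite[Thm.~4.8(6)]{Fed59}. Let $\mathcal M$ be a closed subset of a Euclidean space, let $\bp\in\mathcal M$, and let $\mathbf d$ be a vector. Let $t^\star$ be the supremum of those $t$ for which $\bp$ is the unique nearest point of $\mathcal M$ to $\bp+t\mathbf d$. If $0<t^\star<\infty$, then $\bp+t^\star\mathbf d$ is not interior to the set of points with a unique nearest point.

Take $\mathcal M=\bh(\mathbb C^N)$, which is closed because $\bh$ is proper. Take $\bp=\bh(\hv)$ and $\mathbf d=\pm\br$. For the data $\bp+t\br$, the gradient in Appendix~\ref{ap:exact} is $\bM_0-2t\bG$. It satisfies \eqref{eq:cert} for small $|t|$, since $\bM_0$ does and $\bG\hv=\zero$. So $t^\star>0$ for both signs. By Federer's result, either $t^\star=\infty$ or $\bp+t^\star\mathbf d\in\cZ$. If the segment misses $\cZ$, both values of $t^\star$ exceed $K_0$, and Theorem~\ref{th:exact} applies.

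For the last claim, optimality of $\hv$ gives $\|\br\|\le\|\bm\eta\|$. The points of the segment are $\bz+(t-1)\br$, so they lie within $(K_0+2)\|\bm\eta\|$ of $\bh(\bv)$.

\medskip
\emph{Corollary~\ref{co:loops}.} Assumption~\ref{as:main} holds with $\kappa=m_2^2/m_1^2$. Let $\hv$ be a WLS estimate. Then $\|\br\|\le\|\bm\eta\|$ and $\|\bh(\hv)-\bh(\bv)\|\le2\|\bm\eta\|$. By \eqref{eq:m12}, $1/2\le|\hat v_k|\le2$ for all $k$, so $\Delta\le256$.

For any $\bw$, put $\bZ=\bw\bw^*-\hv\hv^*$ and $\delta=\|\bZ\|_{\cG'}$. We claim that
\begin{equation}\label{eq:curv}
|\br^\top\cA(\bZ)|\le8\sqrt g\,m_2\|\br\|\,\delta^2 .
\end{equation}
If $\delta\ge1/(8\sqrt g)$, this follows from the Cauchy--Schwarz inequality.

Otherwise, define $\epsilon_{st}=Z_{st}/(\hat v_s\bar{\hat v}_t)$ on the lines and on the diagonal. Then $|\epsilon_{st}|\le4|Z_{st}|\le1/2$. The sum of $\im\Log(1+\epsilon_{st})$ around a cycle is a multiple of $2\pi$. On a cycle with at most $g$ lines, its modulus is at most $8\sqrt g\,\delta<1$. So it vanishes on those cycles, and hence on all cycles. Consequently there is $\bm\phi\in\mathbb C^N$ with $\Log(1+\epsilon_{st})=\phi_s+\bar\phi_t$ on the lines and on the diagonal.

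Define $T_{st}=\hat v_s\bar{\hat v}_t(\phi_s+\bar\phi_t)$ for all $s,t$. Since $\bG\hv=\zero$, we have $\br^\top\cA(\bT)=0$. The bound $|\Log(1+\epsilon)-\epsilon|\le|\epsilon|^2$ gives $|Z_{st}-T_{st}|\le4|Z_{st}|^2$ on the lines and on the diagonal. Thus $\|\bZ-\bT\|_{\cG'}\le4\delta^2$, and \eqref{eq:curv} follows.

By \eqref{eq:curv} and \eqref{eq:m12}, condition \eqref{eq:stable} holds whenever $16Km_2\sqrt g\,\|\bm\eta\|\le m_1^2$. The hypothesis allows some $K>50\kappa\ln(768N)\ge K_0$, so Theorem~\ref{th:exact} applies.

\medskip
\emph{Corollary~\ref{co:sync}.} For $\bZ$ with zero diagonal, \eqref{eq:convex} and \eqref{eq:kappa} hold with equality and $\kappa=1$. So $\Phi_{\bz}$ is affine on the Hermitian matrices with the known diagonal. The matrices $\bv\bv^*$ with that diagonal affinely span this set. Hence $\Phi_{\bz}$ coincides there with the cost of the phase synchronization relaxation.

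The rounding preserves the diagonal, so Appendix~\ref{ap:approx} applies unchanged. In Appendix~\ref{ap:exact}, stationarity now gives $\bG\hv=\diag(\bm\mu)\hv$ for a real vector $\bm\mu$. Replace $\bG$ by $\bG-\diag(\bm\mu)$. This leaves $\Tr(\bG(\bX-\hv\hv^*))$ unchanged for feasible $\bX$. That proof uses stability only against states with the magnitudes of $\hv$, and the known diagonal forces $\alpha=1$.

\subsection{Proof of Theorem~\ref{th:grid}}\label{ap:grid}

Throughout, $C$ denotes absolute constants, $n$ is large and $1\le\lambda\le\ln n$. On this grid,
\[
\|\cA(\bZ)\|^2=\sum_kZ_{kk}^2+\sum_{\cL'}|Z_{st}-Z_{ss}|^2 .
\]

\emph{The data.} Fix a smooth nonzero function $\Psi$, supported in $[1/3,2/3]^2$, with $|\Psi|\le1$. For a unit square (face) $F$ of the integer lattice, let $\psi_F$ be the value of $\Psi$ at $1/n$ times the center of $F$. For a line directed from $s$ to $t$, let $B_{st}$ be $\psi$ on its left face minus $\psi$ on its right face. Set all other entries of $\bB$ to zero. Then $\bB$ is skew-symmetric, $|B_{st}|\le C/n$, and
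\[
\sum_{\cL'}B_{st}^2\to\int|\nabla\Psi|^2>0 .
\]
Take $\bz=\cA(\one\one^\top+\mi\lambda\bB)$ and $\br=\bz-\bh(\one)$. Then $\|\br\|^2=\lambda^2\sum_{\cL'}B_{st}^2$ and
\[
\br^\top(\bh(\bw)-\bh(\one))=\lambda\sum_{\cL'}B_{st}\im(w_s\bar w_t).
\]

\emph{Stability.} Put $\Gamma=\sum_{\cL'}|w_s\bar w_t-1|^2$, so that $\Gamma\le C\|\bh(\bw)-\bh(\one)\|^2$. We show that, for every $\bw\in\mathbb C^N$,
\begin{equation}\label{eq:jac}
\Big|\sum_{\cL'}B_{st}\im(w_s\bar w_t)\Big|\le\frac{C\,\Gamma}{\ln n}.
\end{equation}
If $\Gamma\ge\ln^2n$, the left side is at most $C\sqrt\Gamma$, and \eqref{eq:jac} holds. Assume $\Gamma<\ln^2n$.

Choose an argument for each $w_k$, arbitrarily if $w_k=0$. On each line, choose $\alpha_{st}=-\alpha_{ts}\in[-\pi,\pi]$ congruent to $\arg w_s-\arg w_t$ modulo $2\pi$. Treating the cases $|w_s\bar w_t-1|\le1/2$ and $|w_s\bar w_t-1|>1/2$ separately gives
\begin{align*}
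|\alpha_{st}|&\le C|w_s\bar w_t-1|,\\
|\alpha_{st}-\im(w_s\bar w_t)|&\le C|w_s\bar w_t-1|^2 .
\end{align*}
Replacing $\im(w_s\bar w_t)$ by $\alpha_{st}$ in \eqref{eq:jac} therefore costs at most $C\Gamma/n$. The counterclockwise sum of $\alpha$ around a face $F$ of the grid is $2\pi q_F$ for an integer $q_F$, called its charge. We have
\[
\sum_{\cL'}B_{st}\alpha_{st}=2\pi\sum_F\psi_Fq_F,\qquad m:=\sum_F|q_F|\le\sum_Fq_F^2\le C\Gamma .
\]

Define a vector field $\bm\omega$ on $[0,n]^2$ face by face. Its horizontal component interpolates linearly between the values of $\alpha$ on the bottom and top lines, directed rightward. Its vertical component does the same for the left and right lines, directed upward. Tangential components are continuous across lines, the curl on $F$ is $2\pi q_F$, and $\int|\bm\omega|^2\le C\Gamma$. Suppose that a circle of radius $\varrho$ in $[0,n]^2$ avoids the charged faces and encloses total charge $d$. By Stokes' theorem and the Cauchy--Schwarz inequality,
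\begin{equation}\label{eq:circle}
\oint|\bm\omega|^2\ge\frac{2\pi d^2}{\varrho}\ge\frac{2\pi|d|}{\varrho}.
\end{equation}

Center a disc of radius one on each charged face. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of theirs. While the discs are disjoint, expand all of them about their centers by a common factor. Stop when the accumulated factor is $\sqrt n$. The final discs are disjoint, and their radii sum to at most $m\sqrt n\le C\sqrt n\ln^2n$.

Let $U$ be a final disc containing a charged face with $\psi_F\ne0$, and let $d_U$ be its total charge. Since $n$ is large, $U\subset[0,n]^2$. At every stage, the absolute charges of the discs inside $U$ sum to at least $|d_U|$. The annuli swept during the expansion are disjoint. Integrating \eqref{eq:circle} over them gives
\[
\int_U|\bm\omega|^2\ge\pi|d_U|\ln n .
\]
Within one final disc, $\psi_F$ varies by at most $Cm/\sqrt n$. Summing over the discs $U$, we obtain
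\[
\Big|\sum_F\psi_Fq_F\Big|\le\sum_U|d_U|+\frac{Cm^2}{\sqrt n}\le\frac{C\Gamma}{\ln n}+\frac{C\Gamma\ln^2n}{\sqrt n}.
\]
This proves \eqref{eq:jac}. Hence \eqref{eq:stable} holds at $\one$ with $K=c\ln N/\lambda$, for a small absolute $c$. If $\lambda\le c\ln N$, then $K\ge1$. So $\one$ is a WLS estimate and $f\opt=\|\br\|^2\ge\lambda^2/C$. This proves i).

\emph{A feasible matrix of small cost.} Testing \eqref{eq:convex} on a single off-diagonal pair gives $\gamma_{st}\le1$. For bus $k$, let $\bp_k\in[0,1]^2$ be its position divided by $n$. Put
\[
\ba_k=(\partial_2\Psi,-\partial_1\Psi)(\bp_k),\qquad\bu_k=\bp_k+\mi\ba_k\in\mathbb C^2,
\]
and define, for all $s,t$,
\[
X_{st}=\exp\Big(-\frac\lambda4\|\bu_s-\bu_t\|^2+\frac{\mi\lambda}2(\ba_s+\ba_t)^\top(\bp_t-\bp_s)\Big).
\]
We have $X_{st}=b_s\bar b_t\exp(\lambda\bu_t^*\bu_s/2)$, where
\[
b_k=\exp\big(-\lambda\|\bu_k\|^2/4-\mi\lambda\ba_k^\top\bp_k/2\big).
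\]
The entrywise exponential of a Gram matrix is positive semidefinite, so $\bX\succeq\zero$. Its diagonal entries equal one. On each line, Taylor expansion gives $B_{st}=\frac12(\ba_s+\ba_t)^\top(\bp_t-\bp_s)+O(n^{-2})$. Therefore
\[
|X_{st}-1-\mi\lambda B_{st}|\le\frac{C\lambda^2}{n^2},\qquad D_{st}(\bX)\le\frac{C\lambda}{n^2}.
\]
There are $2n(n+1)$ lines, so $\Phi\opt\le C\lambda^4/n^2+C\lambda\le C\lambda$. Comparing with $f\opt\ge\lambda^2/C$ proves ii), after decreasing $c$.

\subsection{Proof of Theorem~\ref{th:bus}}\label{ap:bus}

Constants here depend only on $y_1,y_2$. Let $\bY$ be the nodal admittance matrix, and let $y_k$ be the admittance of line $(k,k+1)$. Put $\delta_k=x_k-x_{k+1}$. Then $(\bY\bx)_k=y_k\delta_k-y_{k-1}\delta_{k-1}$, where missing terms at the two ends are zero. We first show that, for $N\ge5$,
\begin{equation}\label{eq:coer}
\|\bY\bx\|^2\ge c_1\sum_k|\delta_k|^2\qquad(\bx\in\mathbb T^N).
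\end{equation}
It suffices to prove this on five consecutive buses, keeping the three middle terms on the left and the four lines on the right. Summing over all such windows then gives \eqref{eq:coer}.

Suppose that the window inequality fails for every positive constant, and label the buses $1,\ldots,5$. Then there is a convergent sequence with $x_1=1$ along which $\bm\delta/\|\bm\delta\|$ tends to a vector $(I/y_k)_{k=1}^4$ with $I\ne0$. If $\bm\delta\to\zero$, the entries of this limit are purely imaginary, which contradicts $y_1/y_2\notin\mathbb R$. Otherwise the limiting points satisfy $x_1-x_3=x_3-x_5\ne0$, because $1/y_1+1/y_2\ne0$. Three distinct points of a circle are not collinear, so this is also impossible. Hence \eqref{eq:coer} holds.

Let every active injection read $\epsilon\in\mathbb R$ and every reactive injection read zero. On $\mathbb T^N$ the cost is
\[
\|\bY\bx-\epsilon\bx\|^2=N\epsilon^2+\bx^*\bH\bx,\qquad\bH=\bY^*\bY-\epsilon(\bY+\bY^*).
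\]
Here $\bH\one=\zero$, and for every $\bx\in\mathbb C^N$,
\[
\bx^*\bH\bx=\|\bY\bx\|^2-2\epsilon\sum_k\re(y_k)|\delta_k|^2 .
\]
By \eqref{eq:coer}, $\one$ is a WLS estimate whenever $|\epsilon|\le c_2$. Its injections are zero, so it is $(c_2/\epsilon)$-stable for $0<\epsilon\le c_2$.

Choose $\bu\in\mathbb C^N$ with $y_k(u_k-u_{k+1})=\sin(\pi k/N)$. Then
\[
\bu^*\bH\bu\le\frac{\pi^2}{N}-\epsilon N\min_k\frac{\re y_k}{|y_k|^2},
\]
which is negative for $\epsilon=C/N^2$ with $C$ large enough. For small $\nu>0$, put $w_k=(1-\nu|u_k|^2)^{1/2}$. The matrix $\bX=\bw\bw^\top+\nu\bu\bu^*$ is feasible. Since $\bH\one=\zero$,
\[
\Tr(\bH\bX)=\nu\,\bu^*\bH\bu+O(\nu^2)<0 .
\]
The relaxed value is thus below $N\epsilon^2=f\opt$, while $\one$ is $(c_2N^2/C)$-stable.

\subsection{Proof of Proposition~\ref{pr:np}}\label{ap:np}

The exact cover problem asks whether $\bA\bx=\one$ has a $0/1$ solution, for a given $0/1$ matrix $\bA$ with $m$ rows. It is NP-complete \cite{Karp72}. Append the column $\bA\one-2\cdot\one$. Then append zero columns until the number $L$ of columns is a multiple of four, and call the result $\bA'$. An exact cover exists if and only if $\bA'\bm\epsilon=\zero$ for some $\bm\epsilon\in\{\pm1\}^L$.

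Let $\pi_i$ be a Gaussian prime dividing the $i$-th prime congruent to $1$ modulo $4$. These primes are polynomially bounded in $i$. Put
\[
w_l=\prod_{i=1}^m(\pi_i/\bar\pi_i)^{A'_{il}},\qquad l=1,\ldots,L .
\]
These are rational points of the unit circle, computable in polynomial time. By unique factorization, $\prod_lw_l^{\epsilon_l}=1$ if and only if $\bA'\bm\epsilon=\zero$.

Take an oriented ring of $L$ lines with admittance $-\mi$, and let all magnitude readings equal one. A reactive reading $1-\re w_l$ on line $l=(s,t)$ is matched exactly when $v_s\bar v_t=w_l^{\pm1}$. An active reading $\re w_l$ is matched exactly when $v_s\bar v_t=\mi w_l^{\pm1}$. Such values come from a state if and only if their product around the ring is one. Since $\mi^L=1$, in both cases $f\opt=0$ if and only if an exact cover exists.

\end{document}
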